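# A short proof of convergence for circumcentered outer-approximate reflections

Claude

*Autonomous unpublished manuscript*

## Abstract

The circumcentered approximate-reflection method (CARM) seeks a point common to a closed convex set and an affine subspace of $\mathbb{R}^n$. The central theorem of Araújo's dissertation states that, if the sets meet and the method starts in the subspace, then its iterates are well defined, remain in the subspace and converge to a solution. We give a short proof from the definitions. It rests on one identity: for every point of the subspace, a CARM step changes the squared distance to that point by the same multiple, at least one, of the change produced by the approximate projection. The identity also yields the comparison with approximate alternating projections. Under an error bound, it leads to the dissertation's R-linear rates, with a smaller constant for CARM when the approximation parameter is positive.

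## 1 Introduction

We study the feasibility problem

$$\text{find } z^*\in S:=K\cap U,$$

where $K\subset\mathbb{R}^n$ is closed and convex, $U\subset\mathbb{R}^n$ is an affine subspace and $S\neq\emptyset$. By Pierra's reformulation [13], this covers any finite family of closed convex sets with a common point.

The circumcentered-reflection method (CRM) is due to Behling, Bello-Cruz and Santos [8], who proved in [9] that it solves this problem when started in $U$. A linear rate under an error bound followed in [3]. Araújo [1] replaced the projection onto $K$ by an outer-approximate projection in the sense of Fukushima [12], obtaining CARM. The central result of that work, [1, Theorem 5.4], says that a CARM sequence started in $U$ is well defined, stays in $U$ and converges to a point of $S$.

We prove this theorem under its original hypotheses. If $z\in U$, $p$ is its approximate projection and $c$ is the next CARM iterate, we show that a single number $\lambda\geq1$ satisfies

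$$\|z-x\|^2-\|c-x\|^2=\lambda\left(\|z-x\|^2-\|p-x\|^2\right)\quad\text{for all }x\in U.$$

Thus CARM inherits the progress of the approximate projection toward every solution. The two relations that give this identity also show that the circumcenter exists. No earlier result on CRM is needed, nor any auxiliary hyperplane or halfspace. The formula for $c$ and the closing Fejér argument are known, and the simplification lies in passing directly from the one to the other.

The identity also shortens the rate analysis. Under an error bound we recover [1, Theorem 7.6], with a strictly better constant for CARM if the approximation parameter $\gamma$ is positive. For exact projections, the error bound assumption of [1] gives the square of the constant stated there.

Section 2 contains the definitions, and Section 3 discusses earlier proofs. The main theorem is proved in Section 4. Section 5, which is not needed for that proof, treats the comparison with alternating projections and the rates. We close with some comments in Section 6.

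## 2 Preliminary concepts

### 2.1 Notation

The sets $K$, $U$ and $S\neq\emptyset$ are as above throughout. We write $P_X$ for the orthogonal projector onto a nonempty closed convex set $X$, and $R_U:=2P_U-\mathrm{Id}$. The map $R_U$ is an isometry that fixes each point of $U$. A sequence $(z^k)$ converges *R-linearly* to $z^*$ with asymptotic constant at most $r<1$ if $\limsup_k\|z^k-z^*\|^{1/k}\leq r$.

### 2.2 Circumcenters

**Definition 2.1** (Circumcenter)**.** A point is the *circumcenter* $\operatorname{circ}\{x,y,w\}$ if it belongs to $\operatorname{aff}\{x,y,w\}$ and is equidistant from $x$, $y$ and $w$.

There is at most one such point. Indeed, the difference of two of them lies in the span of $y-x$ and $w-x$, and equidistance makes it orthogonal to both vectors.

### 2.3 Outer-approximate projections

**Definition 2.2** (Outer-approximate projector, [1, Definition 4.1])**.** A map $\tilde P_K:\mathbb{R}^n\to\mathbb{R}^n$ is an *outer-approximate projector* for $K$ with parameter $\gamma\in[0,1)$ if, for every $z\in\mathbb{R}^n$, the point $p:=\tilde P_K(z)$ satisfies

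(i) $\operatorname{dist}(p,K)\leq\gamma\operatorname{dist}(z,K)$;

(ii) $\langle z-p,\,y-p\rangle\leq0$ for all $y\in K$.

We fix such a map, which may be discontinuous, and set $\tilde R_K:=2\tilde P_K-\mathrm{Id}$. The operators of CARM and of the approximate method of alternating projections (AMAP) are, respectively,

$$\tilde C(z):=\operatorname{circ}\{z,\tilde R_K(z),R_U\tilde R_K(z)\},\qquad \tilde T(z):=P_U\tilde P_K(z).$$

**Fact 2.3** (Progress of an approximate projection)**.** *If $z\in\mathbb{R}^n$, $p=\tilde P_K(z)$ and $y\in K$, then*

$$\|z-y\|^2-\|p-y\|^2\ \geq\ \|z-p\|^2\ \geq\ (1-\gamma)^2\operatorname{dist}^2(z,K).\tag{2.1}$$

*Proof.* The left-hand side equals $\|z-p\|^2-2\langle z-p,y-p\rangle$, so the first inequality is (ii). The second follows from (i), since $\operatorname{dist}(z,K)\leq\|z-p\|+\operatorname{dist}(p,K)$. $\square$

## 3 Review of earlier convergence proofs

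The proof in [1] follows [9]. It introduces the hyperplane $H$ through $p$ with normal $z-p$ and shows that $H$ meets $U$. It then identifies $\tilde C(z)$ with $P_{H\cap U}(z)$ through the one-step convergence theorem for CRM, which in turn uses the theory of CRM for affine subspaces. Finally, it replaces $H$ by a halfspace, applies firm nonexpansiveness and determines the fixed points of $\tilde R_K$; see [1, Facts 3.10 and 3.16, Lemmas 5.1–5.3]. Its last step appeals to continuity of the reflection, which Definition 2.2 does not provide for $\tilde R_K$.

The article [2] gives a more compact proof, for approximate projections defined by separating sets, and avoids continuity. It still imports the one-step theorem from [9] and works with the projection onto the intersection of $U$ with a halfspace. For firmly nonexpansive operators, [4] deduces convergence from a comparison with alternating projections. Our plan is also a comparison. In [4], however, the circumcenter is located through case distinctions and dimension arguments [4, Propositions 3.3–3.6].

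The explicit formula

$$c=z+\frac{\|p-z\|^2}{\|P_U(p)-z\|^2}\,\bigl(P_U(p)-z\bigr)\qquad(p\neq z)\tag{3.1}$$

is the extrapolated step of Pierra [13] and of Bauschke, Combettes and Kruk [6]. The descent estimates for extrapolated methods in [6, 11] are close relatives of our identity. The circumcenter was identified with this step in the product space in [7, Lemma 4.2], where existence and descent are still taken from the halfspace characterization. For two linear subspaces, it is derived in [10, Theorem 3.2] from the fact that every solution is equidistant from the three vertices. That fact fails for general $K$.

Lemma 4.1 below replaces all of these intermediate results. It also makes it unnecessary to invoke a convergence theory for extrapolated methods.

## 4 Convergence of CARM

We obtain existence of the circumcenter, invariance of $U$ and the key identity together.

**Lemma 4.1** (CARM multiplies the progress of the approximate projection)**.** *Let $z\in U$ and $p:=\tilde P_K(z)$. Then $c:=\tilde C(z)$ exists and belongs to $U$, and there is $\lambda\geq1$ such that*

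$$\|z-x\|^2-\|c-x\|^2=\lambda\left(\|z-x\|^2-\|p-x\|^2\right)\quad\text{for all }x\in U.\tag{4.1}$$

*Moreover, $\|z-c\|^2=\lambda\|z-p\|^2$ and $\|z-p\|^2=\lambda\|z-P_U(p)\|^2$.*

*Proof.* Place the origin at $z$. Then $U$ is a linear subspace and the three vertices are $0$, $2p$ and $R_U(2p)$. If $p=0$, take $c=0$ and $\lambda=1$.

Otherwise let $u:=P_U(p)$, so that $\langle u,x\rangle=\langle p,x\rangle$ for $x\in U$. For any $s\in S$, Definition 2.2(ii) gives $\langle u,s\rangle=\langle p,s\rangle\geq\|p\|^2>0$, so $u\neq0$. Put $\lambda:=\|p\|^2/\|u\|^2\geq1$ and $c:=\lambda u\in U$. Then

$$\langle c,x\rangle=\lambda\langle p,x\rangle\ \text{ for all }x\in U,\qquad\|c\|^2=\lambda\|p\|^2.\tag{4.2}$$

Twice the first relation minus the second is (4.1).

It remains to see that $c$ is the circumcenter. With $x=c$, (4.2) gives $\langle p,c\rangle=\|p\|^2$, that is, $\|c-2p\|=\|c\|$. Since the isometry $R_U$ fixes $c$, also $\|c-R_U(2p)\|=\|c\|$. Finally, $c=\frac{\lambda}{4}\bigl(2p+R_U(2p)\bigr)\in\operatorname{aff}\{0,2p,R_U(2p)\}$. $\square$

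The main theorem now follows by the classical Fejér argument (see [5]), which we write out.

**Theorem 4.2** (Convergence of CARM, [1, Theorem 5.4])**.** *Let $K\subset\mathbb{R}^n$ be closed and convex, let $U$ be an affine subspace that meets $K$, and let $\tilde P_K$ be an outer-approximate projector. For every $z^0\in U$, the sequence $z^{k+1}:=\tilde C(z^k)$ is well defined, lies in $U$ and converges to a point of $K\cap U$.*

*Proof.* The first two assertions follow from Lemma 4.1 by induction. By (4.1), (2.1) and $\lambda\geq1$,

$$\|z^k-s\|^2-\|z^{k+1}-s\|^2\geq\|z^k-\tilde P_K(z^k)\|^2\geq(1-\gamma)^2\operatorname{dist}^2(z^k,K)\quad\text{for all }s\in S.\tag{4.3}$$

Hence $\|z^k-s\|$ is nonincreasing, so $(z^k)$ is bounded and the left-hand side tends to $0$. The sequence therefore has a cluster point $z^*\in U$, and $\operatorname{dist}(z^*,K)=0$. Thus $z^*\in S$. Taking $s=z^*$, we see that $\|z^k-z^*\|$ is nonincreasing and tends to $0$ along a subsequence. So $z^k\to z^*$. $\square$

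**Remark 4.3** (Separating operators)**.** The proof also covers the CARM statement of [2, Theorem 3.5]. There, $p=P_{\Sigma(z)}(z)$ for a closed convex set $\Sigma(z)\supset K$, so (ii) holds. In place of (i), it is assumed that $y^j\to y$ and $\operatorname{dist}(y^j,\Sigma(y^j))\to0$ imply $y\in K$. Lemma 4.1 and the first inequality in (4.3) use only (ii). They give $\operatorname{dist}(z^k,\Sigma(z^k))\to0$, so the cluster point again lies in $K$.

### 4.1 Finitely many convex sets

**Corollary 4.4** (General convex intersection, [1, Theorem 5.6])**.** *Let $K_1,\dots,K_m\subset\mathbb{R}^n$ be closed convex sets with a common point, and let $\tilde P_{K_i}$ be outer-approximate projectors with parameters $\gamma_i$. In $\mathbb{R}^{nm}$, set $K:=K_1\times\dots\times K_m$ and $U:=\{(x,\dots,x)\mid x\in\mathbb{R}^n\}$, and let $\tilde P_K$ act by $\tilde P_{K_i}$ on the $i$-th block. Then CARM started in $U$ is well defined, stays in $U$ and converges to some $(x^*,\dots,x^*)$ with $x^*\in\bigcap_iK_i$.*

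*Proof.* Squared distances and inner products add over the blocks, so $\tilde P_K$ satisfies Definition 2.2 with $\gamma=\max_i\gamma_i$. Apply Theorem 4.2. $\square$

## 5 Comparison with AMAP and rates

In this section $z\in U$, and $p$, $c$, $\lambda$ are as in Lemma 4.1.

### 5.1 Comparison of one step

**Proposition 5.1** (CARM versus AMAP, cf. [1, Theorem 7.1])**.** *For all $z\in U$ and $s\in S$,*

$$\|\tilde C(z)-s\|\leq\|\tilde T(z)-s\|\leq\|\tilde P_K(z)-s\|.$$

*In particular, $\operatorname{dist}(\tilde C(z),S)\leq\operatorname{dist}(\tilde T(z),S)$.*

*Proof.* By (4.1) and (2.1),

$$\|p-s\|^2-\|c-s\|^2=(\lambda-1)\left(\|z-s\|^2-\|p-s\|^2\right)\geq(\lambda-1)\|z-p\|^2.\tag{5.1}$$

By Pythagoras' theorem and the last relation in Lemma 4.1,

$$\|p-s\|^2-\|P_U(p)-s\|^2=\operatorname{dist}^2(p,U)=(1-1/\lambda)\|z-p\|^2.\tag{5.2}$$

The claim follows because $\lambda-1\geq1-1/\lambda\geq0$. $\square$

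### 5.2 Rates under an error bound

Assumption EB of [1] asks for $\omega\in(0,1)$ such that

$$\operatorname{dist}(x,K)\geq\omega\operatorname{dist}(x,S)\quad\text{for all }x\in U,\tag{EB1}$$

$$\operatorname{dist}(y,U)\geq\omega\operatorname{dist}(y,S)\quad\text{for all }y\in K.\tag{EB2}$$

In this subsection only (EB1) is needed. For $x=P_S(z)$, the right-hand side of (4.1) is at least $\lambda\|z-p\|^2=\|z-c\|^2$. Therefore

$$\operatorname{dist}^2(c,S)\leq\operatorname{dist}^2(z,S)-\|z-c\|^2.\tag{5.3}$$

We measure progress by the function

$$\Phi(x):=\operatorname{dist}^2(x,S)+(1-\gamma)\operatorname{dist}^2(x,K).$$

**Lemma 5.2** (Decrease of $\Phi$)**.** *For every $z\in U$, with or without an error bound,*

$$\Phi(\tilde C(z))\leq\Phi(z)-(2+\gamma)(1-\gamma)^2\operatorname{dist}^2(z,K).$$

*Proof.* Place the origin at $z$. Write $\delta:=\operatorname{dist}(z,K)$, $\delta_+:=\operatorname{dist}(c,K)$ and $L:=\|c\|=\|c-2p\|$. The point $y:=P_K(p)$ satisfies $\|p-y\|\leq\gamma\delta$, so $\|c-2y\|\leq L+2\gamma\delta$. By the parallelogram law and convexity of the square,

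$$\begin{aligned}
\delta^2+\delta_+^2&\leq\|y\|^2+\|c-y\|^2=\tfrac12\|c\|^2+\tfrac12\|c-2y\|^2\\
&\leq(L+\gamma\delta)^2+\gamma^2\delta^2\leq\frac{L^2}{1-\gamma}+(\gamma+\gamma^2)\delta^2.
\end{aligned}$$

Since $2-\gamma-\gamma^2=(2+\gamma)(1-\gamma)$, this rearranges to

$$(1-\gamma)\delta_+^2\leq(1-\gamma)\delta^2+L^2-(2+\gamma)(1-\gamma)^2\delta^2.$$

Adding (5.3) cancels $L^2$ and gives the claim. $\square$

**Theorem 5.3** (Linear convergence, containing [1, Theorem 7.6])**.** *In the setting of Theorem 4.2, assume (EB1) with $\omega\in(0,1)$ and put $\theta:=\omega(1-\gamma)$.*

(i) *AMAP, started anywhere in $\mathbb{R}^n$, converges R-linearly to a point of $S$ with asymptotic constant at most $\sqrt{1-\theta^2}$.*

(ii) *CARM, started in $U$, converges R-linearly to a point of $S$ with asymptotic constant at most*

$$\rho:=\sqrt{1-\frac{(2+\gamma)\theta^2}{1+\omega\theta}}\ \leq\ \sqrt{\frac{1-\theta^2}{1+\theta^2}}.\tag{5.4}$$

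*The inequality in (5.4) is strict when $\gamma>0$.*

*Proof.* AMAP enters $U$ after one step, so we may assume that it starts there. By the second inequality of Proposition 5.1 and by (2.1), its iterates satisfy (4.3). They therefore converge to a point of $S$, as in the proof of Theorem 4.2.

Let $(z^k)$ be either sequence and $z^*$ its limit. Monotonicity of the distances to $P_S(z^k)$ gives $\|z^*-P_S(z^k)\|\leq\operatorname{dist}(z^k,S)$. Hence $\|z^k-z^*\|\leq2\operatorname{dist}(z^k,S)$, and it suffices to bound $\operatorname{dist}(z^k,S)$.

(i) Taking $s=P_S(z^k)$ in (4.3) and using (EB1), we get $\operatorname{dist}^2(z^{k+1},S)\leq(1-\theta^2)\operatorname{dist}^2(z^k,S)$.

(ii) We have $\rho\in(0,1)$, because $0<(2+\gamma)\theta^2\leq2\omega\theta<1+\omega\theta$. By (EB1), $\omega^2\Phi(z)\leq(1+\omega\theta)\operatorname{dist}^2(z,K)$ for $z\in U$. Lemma 5.2 then gives $\Phi(z^{k+1})\leq\rho^2\Phi(z^k)$, so $\operatorname{dist}(z^k,S)\leq\rho^k\sqrt{\Phi(z^0)}$. Finally, (5.4) and its strictness follow from

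$$(2+\gamma)(1+\theta^2)-2(1+\omega\theta)=\gamma(1+\theta^2-2\omega\theta)\geq\gamma(1-\theta)^2.\qquad\square$$

**Remark 5.4** (The role of $\Phi$)**.** In [1], the right-hand side of (5.4) is derived through Proposition 7.4, a one-step estimate for $\operatorname{dist}(\cdot,S)$. Its proof uses $\|c-p\|\geq\operatorname{dist}(c,K)$, which may fail when $p\notin K$. For example, take $U=\mathbb{R}$, $K=\{0\}$ and $\tilde P_K(z)=\gamma z$ with $\gamma>0$. Then $c=p\notin K$ for $z\neq0$. The second term of $\Phi$ lets us prove [1, Theorem 7.6] without that one-step estimate, on which we make no claim for $\gamma>0$.

### 5.3 Exact projections

When $p\in K$, we can also apply (EB2) at $p$. This squares the constant that (5.4) gives for $\gamma=0$. For two linear subspaces, with $\omega$ the sine of the Friedrichs angle, the resulting constant is the worst-case rate found by Bello-Cruz [10]. Here $K$ may be any closed convex set.

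**Proposition 5.5** (Rate of CRM)**.** *If $\tilde P_K=P_K$ and (EB2) holds with $\omega\in(0,1)$, then*

$$\operatorname{dist}(\tilde C(z),S)\leq\frac{1-\omega^2}{1+\omega^2}\operatorname{dist}(z,S)\quad\text{for all }z\in U.$$

*Proof.* Let $d:=\operatorname{dist}(z,S)$, $d_+:=\operatorname{dist}(c,S)$, $L:=\|z-c\|$ and $\tau:=1/\lambda$, so that $\|z-p\|^2=\tau L^2$. By (5.1), $\operatorname{dist}^2(p,S)\geq d_+^2+(1-\tau)L^2$. By (5.2), $\operatorname{dist}^2(p,U)=\tau(1-\tau)L^2$. Using (EB2) at $p$, then $ab\leq(a+b)^2/4$, and then (5.3), we obtain

$$\omega^2d_+^2\leq(1-\tau)(\tau-\omega^2)L^2\leq\tfrac14(1-\omega^2)^2L^2\leq\tfrac14(1-\omega^2)^2(d^2-d_+^2).$$

This is $(1+\omega^2)^2d_+^2\leq(1-\omega^2)^2d^2$. $\square$

## 6 Final remarks

The proof of the convergence theorem consists of Fact 2.3, Lemma 4.1 and the few lines after Theorem 4.2. The separation property in Definition 2.2 makes the circumcenter exist and the distances to solutions decrease. The parameter $\gamma$ is used only to place a cluster point in $K$. Since the argument never compares the values of $\tilde P_K$ at two points, Theorems 4.2 and 5.3 remain true if the approximate projector changes at every iteration, provided that one $\gamma<1$ serves for all of them.
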